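# The worst-case cost of equal lots in the serial capacitated economic lot-sizing problem with stationary costs and capacities

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study a serial chain of $L$ levels with stationary, level-dependent capacities, stationary set-up costs, and stationary linear holding costs that do not decrease downstream. We ask how much is lost if every level must always ship the same quantity. For constant demand and long-run average cost, with activity allowed before the first demand, the worst-case ratio to the optimum is $\Theta((\log L)^{1/4})$. Thus the constant guarantees known for uncapacitated chains fail. The upper bound improves to $O((\log 8p)^{1/4})$ when the capacity profile has $p$ peaks, and it is attained by power-of-two lot sizes computed in polynomial time. For arbitrary demand we obtain a polynomial-time approximation of the same order, provided that the horizon has a number of spare initial periods that depends only on the costs and capacities.

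***Keywords:*** Capacitated Economic Lot-Sizing Problem; Serial Supply Chain; Equal Lots; Worst-Case Analysis.

## 1. Introduction

In the Serial Capacitated Economic Lot-Sizing Problem (SCLSP) of Piñeyro, Viera and Cancela [13], a single item passes through $L$ levels on its way to a customer. Each level can handle a limited quantity per period, pays a set-up cost whenever it is active, and pays for the stock it holds. Demand must be met on time. Every level has its own capacity, so a lot formed at one level may have to be broken up at the next and assembled again further on.

The plans of [13] vary their lots from period to period. Fixed lots are easier to operate, and when nothing in the data changes over time there seems to be little reason to use anything else. This suggests the following question. *If costs, capacities and demand are all stationary, is one lot size per level enough to come within a constant factor of the optimum?* We leave the timing of the lots free.

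The answer is negative, and we determine the order of the loss. We use the stationary costs (8)–(10) of [13]. Let $p\le L$ be the number of peaks in the sequence of capacities, and let $H=\log_2(8p)$.

- For constant demand and long-run average cost, with activity allowed before the first demand, equal lots come within a factor $96H^{1/4}$ of the optimum (Proposition 3). In particular, the factor is constant for monotone capacities, such as those in the example of [13].
- In the same setting, for each $n\ge3$ there is a chain of $3^n$ levels on which every equal-lot schedule loses a factor of at least $n^{1/4}/12$ (Proposition 5). The worst ratio over chains of at most $L$ levels is therefore $\Theta((\log L)^{1/4})$.
- For arbitrary demand, one pass from the last level to the first gives a $(3+144H^{1/4})$-approximation in time polynomial in the input, including $L$. This requires the instance to remain feasible when its first $W$ periods are closed, where $W$ does not depend on the demand (Proposition 4).

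The loss has a simple cause. When a large lot drains through a level of small capacity, its last units wait longer than its first. Intermediate levels can use that waiting time to form larger lots, whereas equal lots waste it. Along a chain the effect can be nested to depth $\log L$. Equal lots pay for the nested delays additively, while variable lots can let them accumulate like a random walk.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 proves the two estimates behind the upper bounds. Section 5 gives the algorithms and the worst-case example, and Section 6 lists open questions.

## 2. Literature Review

Zangwill [17] solved the uncapacitated serial problem in polynomial time, and Florian and Klein [5] did so for one level with stationary capacity. Chains with a capacity at the first level only were treated by van Hoesel et al. [16] and Hwang et al. [9]. Goisque and Rapine [7] gave a polynomial algorithm for any number of levels when capacities and batch sizes are identical at all levels. For distinct capacities, the algorithm of Ahmed et al. [1] has an exponent proportional to the number of levels times the number of capacity values.

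Piñeyro et al. [13] recurse over plans made of ascending capacity constrained sequences and state a running time of $O(T^{3L})$ for $T$ periods. We do not use that bound, since one level with slack capacity and positive demands already has $2^{T-1}$ such plans. We know of no earlier polynomial-time approximation guarantee for arbitrarily many levels with distinct hard capacities.

For constant demand, Roundy [15] proved that power-of-two policies are within about 2% of optimal in uncapacitated continuous-time systems. Federgruen and Zheng [4] added bounds on replenishment frequencies. The closest work to ours is that of Atkins, Queyranne and Sun [2], who retain the 2% guarantee under finite production rates that do not increase along the flow. Their set-up pays for a whole production run, whereas ours pays for one period. Our constants are much larger than theirs, but we allow the capacities in any order and show that no constant is then possible.

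Unequal batches are known to help in serial production [3]. In lot streaming with a makespan objective, equal sublots lose only a constant factor [14]. Recently, Hu [8] proved a tight factor $\sqrt2$ between classical fixed-lot policies and policies with adaptive quantities in two-stage stochastic systems. The loss found here occurs without randomness and is unbounded.

Several of our tools have precedents. The walks of Section 4 are critical paths as in lot streaming [6], and the delay of a lot at a slow link is familiar from network calculus [10]. The potential in Proposition 2 is the Hellinger affinity. Obtaining the square root of a recursion depth from quadratic defects is in the spirit of Newman and Rabinovich [11].

## 3. Problem Statement

Level 1 produces, level $\ell>1$ draws on the stock of level $\ell-1$, and the customer draws on the stock of level $L$. There are no lead times, backlogs or initial stocks. The data are:

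- $C_\ell>0$: the capacity of level $\ell$ in each period.
- $K_\ell\ge0$: its set-up cost.
- $h_\ell$: its unit holding cost, with $0=h_0\le h_1\le\dots\le h_L$. We put $e_\ell=h_\ell-h_{\ell-1}$.
- $N>0$: the total demand over periods $1,\dots,T$.

Stationary unit activity costs add the same amount to every solution without surplus, and we omit them.

Index the units of demand by $u\in[0,N)$ in order of due date, and let $d(u)$ be the period in which $u$ is due. Serving units in this order, let $\tau_\ell(u)$ be the period in which level $\ell$ handles $u$. A *schedule* consists of non-decreasing, right-continuous, integer-valued functions satisfying

$$\tau_1\le\dots\le\tau_L\le d,\qquad \tau_\ell(u+C_\ell)\ge\tau_\ell(u)+1\quad\text{whenever } u+C_\ell<N. \tag{1}$$

The *lots* of level $\ell$ are the maximal intervals on which $\tau_\ell$ is constant. The last condition in (1) says that their lengths are at most $C_\ell$. It implies

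$$\tau_\ell(u')-\tau_\ell(u)\ge\lfloor (u'-u)/C_\ell\rfloor\qquad(u\le u'). \tag{2}$$

Write $\langle\cdot\rangle$ for the average over $[0,N)$. If level $\ell$ has $n_\ell$ lots, the cost is

$$Z=\sum_\ell K_\ell n_\ell+N\sum_\ell e_\ell\lambda_\ell,\qquad \lambda_\ell=\langle d-\tau_\ell\rangle. \tag{3}$$

The SCLSP also requires $\tau_1\ge1$. When this requirement is dropped we speak of a *free start*. It amounts to placing enough periods without demand at the beginning of the horizon.

In the *constant-demand problem*, $u\in[0,\infty)$, $d(u)=\lfloor u\rfloor+1$, all $C_\ell\ge1$, and the start is free. The cost of a schedule is $\liminf Z_N/N$, where $Z_N$ is the cost of its restriction to $[0,N)$ for integer $N$. We denote the infimum cost by OPT. An *equal-lot schedule* is one in which all lots of level $\ell$ have one length $z_\ell$, for each $\ell$.

A *peak* is a maximal block of consecutive levels of equal capacity whose adjacent levels, where they exist, have smaller capacity. With $p$ peaks, we put $H=\log_2(8p)\ge3$.

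## 4. The delay caused by a choice of lot sizes

Throughout, a power of two is a number $2^k$ with $k\in\mathbb Z$. Let $c_\ell$ be the largest power of two not exceeding $C_\ell$, and put

$$\underline C_i=\min_{\ell\ge i}C_\ell,\qquad \underline c_i=\min_{\ell\ge i}c_\ell .$$

A *size vector* $q$ consists of powers of two with $\underline c_1\le q_\ell\le c_\ell$. The intervals $[kq_\ell,(k+1)q_\ell)$ are the *cells* of level $\ell$.

Fix a level $i$ and a power of two $y\ge\underline c_i$. A *$y$-run* is a maximal interval $R\subseteq\{i,\dots,L\}$ of levels with $c_\ell>y$. Put $q(R)=\max_{\ell\in R}q_\ell$, and call the $y$-run *heavy* if $q(R)>y$. Define

$$F_i(q)=\sum_{y\ge\underline c_i}\ \sum_{R\text{ heavy }y\text{-run}}\frac{q(R)}{2y},\qquad \Phi(q)=\sum_\ell\frac{K_\ell}{q_\ell}+\sum_i e_iF_i(q). \tag{4}$$

Every term of $F_i$ is a positive integer. Neither $F_i$ nor $\Phi$ depends on the demand.

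We first show that $F_i$ bounds the delay that the cells can cause. A *walk* from $(i,u)$ starts at position $u$ and visits levels $i,\dots,L$ in order. At level $\ell$ it makes any number of *jumps* of length $C_\ell$ to the right. It then makes at most one *retreat*, which is a move to the left within its current cell of level $\ell$.

**Proposition 1.** If a walk from $(i,u)$ ends at $v$ after $J$ jumps and $B$ retreats, then

$$J\le (v-u)/\underline C_i+B+F_i(q).$$

**Proof.** For $x\ge\underline C_i$, let $\sigma(x)$ be the total length of the jumps at levels with $C_\ell\le x$. Then $J=\int_{\underline C_i}^\infty\sigma(x)x^{-2}\,dx$.

Let $y$ be the power of two with $y\le x<2y$. Levels in a $y$-run have capacity at least $2y$, so none of their jumps is counted in $\sigma(x)$. In a heavy $y$-run $R$, every multiple of $q(R)$ is a cell boundary at all levels. The net movement of the walk to the left during $R$ is therefore less than $q(R)$. A retreat at a level $\ell$ outside the heavy $y$-runs has length less than $q_\ell$, and for such a level $q_\ell\le y\le x$. Hence

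$$\sigma(x)\le v-u+\sum_{R\text{ heavy }y\text{-run}}q(R)+\sum_{\text{retreats with }q_\ell\le x}q_\ell .$$

Integrate against $x^{-2}dx$. The interval $[y,2y)$ has mass $1/(2y)$, and each retreat contributes at most $q_\ell\int_{q_\ell}^\infty x^{-2}dx=1$. ■

The next estimate is the main step. It compares $\Phi$ with schedules whose lots are arbitrary.

**Proposition 2.** For every demand and every schedule of cost $Z$, even with a free start,

$$\min_q\Phi(q)\le48H^{1/4}Z/N .$$

**Proof.** Let $m_\ell=N/n_\ell\le C_\ell$ be the mean lot size, and put $s=\frac32H^{1/4}$. Let $q_\ell$ be the largest power of two not exceeding $m_\ell/(16s)$, raised to $\underline c_1$ if necessary. Then $q$ is a size vector, and

$$K_\ell/q_\ell\le32sK_\ell n_\ell/N=48H^{1/4}K_\ell n_\ell/N .$$

By (3), it remains to prove $F_i(q)\le48H^{1/4}\lambda_i$. Fix $i$ and write $\lambda=\lambda_i$.

*Step 1: leaders.* The *leader* of a heavy run is its level with the largest $m_\ell$, with ties broken by the smallest index. If $b$ leads a heavy run $R$, then $q(R)=q_b>\underline c_1$, and so $q_b\le m_b/(16s)$.

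Let $y_b$ be the smallest $y$ for which $b$ leads a heavy $y$-run, and let $R_b$ be that run. Put $\Delta_b=m_b/(16y_b)\ge1$. The terms of $F_i$ led by $b$ sum to at most $q_b/y_b\le\Delta_b/s$. Thus

$$F_i(q)\le\frac1s\sum_b\Delta_b. \tag{5}$$

Any two runs are nested or are separated by at least one level. Suppose $R_{b'}\subseteq R_b$ with $b'\ne b$. Then $b\notin R_{b'}$, since otherwise $b$ would lead it. The inclusion is therefore proper, and $y_{b'}\ge2y_b$. Also $m_{b'}\le m_b$, so

$$\Delta_{b'}\le\Delta_b/2. \tag{6}$$

*Step 2: pairs of units.* A *neighbor* of $R_b$ is a level of $\{i,\dots,L\}$ outside $R_b$ and adjacent to it. There is at least one, because $y_b\ge\underline c_i$. Each neighbor has capacity less than $2y_b$.

The lots of level $b$ with length at least $m_b/2$ cover measure at least $N/2$. In each of them, pair every unit $u$ of the first half with the unit $u'$ half a lot further on. The first members of the pairs have measure at least $N/4$, and $u'-u\ge4y_b\Delta_b$. By (2), every neighbor $a$ satisfies

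$$\tau_a(u')-\tau_a(u)\ge\lfloor2\Delta_b\rfloor\ge\Delta_b,\qquad\text{whereas}\qquad\tau_b(u')=\tau_b(u). \tag{7}$$

If $a>b$, this gives $\tau_a(u')-\tau_b(u')\ge\Delta_b$. If $a<b$, it gives $\tau_b(u)-\tau_a(u)\ge\Delta_b$. In either case $\Delta_b\le4\lambda$.

*Step 3: two groups of leaders with a small total.* The runs $R_b$ containing level $i$ are nested, and so are those containing level $L$. By (6), their leaders contribute at most $16\lambda$ to $\sum_b\Delta_b$.

Next, every run is the intersection of $\{i,\dots,L\}$ with a run of the whole chain, and the latter contains a peak. Assign the run to such a peak. Runs assigned to the same peak are nested. By (6), the leaders with $\Delta_b\le\lambda/p$ contribute at most $2\lambda$.

Let $\mathcal B$ be the set of remaining leaders. Each $b\in\mathcal B$ has two neighbors $b^-<b<b^+$ and satisfies $\lambda/p<\Delta_b\le4\lambda$. By (6), a nested family of their runs has at most $H$ members.

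Consider the intervals $[b^-,b^+]$ for $b\in\mathcal B$. By Step 1, either two of them share at most an endpoint, or one lies in the part $[b^-,b]$ or $[b,b^+]$ of the other. Each step $(\ell,\ell+1)$ lies in at most $H$ of them. With $g_b=\langle\tau_{b^+}-\tau_{b^-}\rangle$, which is positive by (7), we obtain

$$\sum_{b\in\mathcal B}g_b\le H\lambda. \tag{8}$$

*Step 4: a superadditive potential.* For $j\le k$ define

$$A(j,k)=\Big\langle\sqrt{(\tau_k-\tau_j)\,\langle\tau_k-\tau_j\rangle}\Big\rangle .$$

Jensen's inequality gives $0\le A(j,k)\le\langle\tau_k-\tau_j\rangle$. The Cauchy–Schwarz inequality gives $A(j,l)\ge A(j,k)+A(k,l)$ for $j\le k\le l$. Put

$$\varepsilon_b=A(b^-,b^+)-A(b^-,b)-A(b,b^+).$$

By superadditivity, $A(b^-,b)+A(b,b^+)$ is at least the sum of $A$ over the maximal intervals of our family that lie strictly inside $[b^-,b^+]$. The sum of the $\varepsilon_b$ therefore telescopes, and

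$$\sum_{b\in\mathcal B}\varepsilon_b\le A(i,L)\le\lambda. \tag{9}$$

*Step 5: each leader uses up potential.* Fix $b\in\mathcal B$. Let $U=\tau_b-\tau_{b^-}$ and $V=\tau_{b^+}-\tau_b$, with means $\bar U$ and $\bar V$, so that $g_b=\bar U+\bar V$. Define

$$\psi=\sqrt{(U+V)g_b}-\sqrt{U\bar U}-\sqrt{V\bar V},\qquad Y=\sqrt{V\bar U}-\sqrt{U\bar V}.$$

Then $\psi\ge0$ and $\langle\psi\rangle=\varepsilon_b$. The identity

$$(U+V)g_b-\Big(\sqrt{U\bar U}+\sqrt{V\bar V}\Big)^2=Y^2$$

shows that $\psi\ge Y^2/(6g_b)$ wherever $U+V\le9g_b$.

By Markov's inequality, $U+V>9g_b$ on measure at most $N/9$. Discard the pairs of Step 2 that contain such a unit. The first members of the remaining pairs have measure at least $N/4-N/9>N/8$.

From $u$ to $u'$ in a remaining pair, (7) shows that $V$ rises and $U$ falls, each by at least $\Delta_b$. Their square roots therefore change by at least $\Delta_b/(6\sqrt{g_b})$. Since $\sqrt{\bar U}+\sqrt{\bar V}\ge\sqrt{g_b}$, we get $Y(u')-Y(u)\ge\Delta_b/6$. Hence $Y(u)^2+Y(u')^2\ge\Delta_b^2/72$, and

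$$\varepsilon_b\ge\frac18\cdot\frac{\Delta_b^2}{432\,g_b}\ge\frac{\Delta_b^2}{3600\,g_b}. \tag{10}$$

By (8)–(10) and Cauchy–Schwarz,

$$\sum_{b\in\mathcal B}\Delta_b\le\Big(\sum_{b\in\mathcal B}\frac{\Delta_b^2}{g_b}\Big)^{1/2}\Big(\sum_{b\in\mathcal B}g_b\Big)^{1/2}\le60\sqrt H\,\lambda .$$

Adding the two groups of Step 3 gives $\sum_b\Delta_b\le(18+60\sqrt H)\lambda\le71\sqrt H\lambda$. Now (5) yields $F_i(q)\le48H^{1/4}\lambda$. ■

## 5. The algorithms and the worst case

Both algorithms begin by minimizing $\Phi$, which takes polynomial time for rational data. For each power of two $y'$ between $\underline c_1$ and $\max_\ell c_\ell$, introduce binary variables for the statements "$q_\ell\ge y'$" and "$q(R)\ge y'$". There are polynomially many, and $\Phi$ is affine in them, with non-negative coefficients on those of the second kind.

After fixing the variables determined by $\underline c_1\le q_\ell\le c_\ell$, we need only the following implications. The statement "$q_\ell\ge y'$" implies "$q_\ell\ge y'/2$", and it implies "$q(R)\ge y'$" whenever $\ell\in R$. This is a minimum-weight closure problem, which is solved by one minimum cut [12].

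### 5.1. Equal lots for constant demand

**Proposition 3.** In the constant-demand problem, one can compute in polynomial time power-of-two lot sizes that admit an equal-lot schedule of cost at most $96H^{1/4}\,\mathrm{OPT}$.

**Proof.** Append the customer as level $L+1$, with capacity 1, $K_{L+1}=e_{L+1}=0$ and $\tau_{L+1}=d$. This changes neither the costs nor the number of peaks, and now $\underline c_i=1$ for all $i$. Let $q$ minimize $\Phi$ for the extended chain. Applying Proposition 2 to the restrictions of any schedule to $[0,N)$ gives $\Phi(q)\le48H^{1/4}\mathrm{OPT}$.

Each level keeps the lot size of its successor, unless $q_\ell$ or its capacity forces a change:

$$z_{L+1}=1,\qquad z_\ell=\min\{c_\ell,\max(q_\ell,z_{\ell+1})\}.$$

Thus $q_\ell\le z_\ell\le c_\ell$. It ships as late as possible:

$$\tau_\ell(u)=\inf_{k\ge0}\big\{\tau_{\ell+1}\big(z_\ell\lfloor u/z_\ell\rfloor+kz_\ell\big)-k\big\}.$$

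Once these values are shown to be finite, they form a schedule whose lots at level $\ell$ have length $z_\ell$.

Let $F_i^z$ denote the function in (4) when both the capacities and the size vector equal $z$. All our functions are constant between consecutive integers, so let $u$ be an integer. Unfolding the recursion expresses $\tau_i(u)$ as an infimum of values $d(v)-J$ over walks from $(i,u)$ with capacities and sizes $z$. These walks leave each level $\ell$ at a multiple of $z_\ell$, so $d(v)-d(u)=v-u$. By Proposition 1,

$$d(u)-(d(v)-J)\le B+F_i^z,$$

where $B$ counts only the retreats of positive length.

Such a retreat at level $\ell$ requires $z_\ell>z_{\ell-1}$ if $\ell>i$, and $z_i>1$ if $\ell=i$. In both cases $\ell$ is the first level of a heavy $(z_\ell/2)$-run for the capacities $z$. Different retreats give different terms of $F_i^z$, so $B\le F_i^z$. Hence $d-\tau_i\le2F_i^z$.

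It remains to show $F_i^z\le F_i(q)$. Let $R'$ be a $y$-run for the capacities $z$. The level following $R'$ has lot size at most $y$, so the recursion for $z$ gives $y<\max_{R'}z_\ell\le\max_{R'}q_\ell$. Thus $R'$ lies in a heavy $y$-run $R$ of the original capacities, whose term is at least as large.

Moreover, $z_{\ell+1}>y$ and $c_\ell>y$ imply $z_\ell>y$. So $R'$ contains the first level of $R$, and different $y$-runs $R'$ lie in different runs $R$. This proves $F_i^z\le F_i(q)$.

The cost of the schedule is therefore at most $\sum_\ell K_\ell/z_\ell+2\sum_ie_iF_i(q)\le2\Phi(q)$. ■

### 5.2. One pass for arbitrary demand

Now consider a feasible SCLSP instance with $T$ periods. Let $q$ minimize $\Phi$ for its $L$ levels, and put $W=F_1(q)$.

We use Zangwill's theorem [17]: the uncapacitated serial problem with concave costs has an optimal solution, computable in polynomial time, in which a level is active only when its own entering stock is zero. Let $\pi$ be such a solution on the periods $d(0),\dots,T$. By the zero-stock property, every lot boundary of $\pi_\ell$ is a lot boundary of $\pi_{\ell+1}$.

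Figure 1 gives the algorithm. Like the recursion of [13], it proceeds from the last level to the first, but it passes only one plan upstream.

> Put $\tau_{L+1}=d$. For $\ell=L,\dots,1$:
>
> 1. Intersect the cells of level $\ell$ with the lots of $\pi_\ell$. Call the resulting intervals *pieces*, and let $a_\ell(u)$ be the left end of the piece containing $u$.
> 2. Put $r_\ell(u)=\min\{\tau_{\ell+1}(u),\ \tau_{\ell+1}(a_\ell(u))+1\}$.
> 3. Put $\tau_\ell(u)=\min\{r_\ell(u+kC_\ell)-k:\ k\in\mathbb Z_{\ge0},\ u+kC_\ell<N\}$.

*Figure 1: The one-pass algorithm.*

**Proposition 4.** Let $Z^*$ be the optimal cost with a free start, which is at most the SCLSP optimum. In polynomial time, the algorithm returns a schedule with $\tau_1\ge1-W$ and cost at most $(3+144H^{1/4})Z^*$. If the instance remains feasible when no activity is allowed in periods $1,\dots,W$, the returned schedule is feasible for the SCLSP.

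**Proof.** Step 3 constructs the latest function below $r_\ell\le\tau_{\ell+1}$ that respects the capacity, so (1) holds. Any schedule becomes feasible for the uncapacitated problem on $d(0),\dots,T$, at no greater cost, when each $\tau_\ell$ is replaced by $\max(\tau_\ell,d(0))$. Hence $\pi$ costs at most $Z^*$.

*Set-ups.* There are at most $n_\ell(\pi)+N/q_\ell$ pieces, and $r_\ell$ takes at most two values on each. Suppose the period $t$ of a lot is not a value of $r_\ell$. Then $\tau_\ell(u+C_\ell)=t+1$ for every $u$ in that lot, so the next lot has length $C_\ell$. There are at most $N/C_\ell\le N/q_\ell$ such lots. Thus

$$n_\ell\le2n_\ell(\pi)+3N/q_\ell. \tag{11}$$

Feasibility gives $N\le T\underline C_1$, so $N/q_\ell\le2T$. Each level therefore has $O(T)$ pieces and lots, which can be computed from right to left in polynomial time.

*Holding.* Define

$$\beta_i(u)=\min\{d(u+k\underline C_i)-k:\ k\in\mathbb Z_{\ge0},\ u+k\underline C_i<N\}.$$

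Applying (2) at a level $\ell\ge i$ of capacity $\underline C_i$ shows that every schedule has $\tau_i\le\beta_i$. Hence $N\sum_ie_i\langle d-\beta_i\rangle\le Z^*$.

Unfolding the algorithm gives $\tau_i(u)=d(v)-J+B$ for some walk from $(i,u)$ whose retreats stay within pieces. By Proposition 1,

$$\tau_i(u)\ge d(v)-(v-u)/\underline C_i-F_i(q).$$

If $v\ge u$, the right side exceeds $\beta_i(u)-1-F_i(q)$. By integrality, $\tau_i(u)\ge\beta_i(u)-F_i(q)$.

If $v<u$, let $a$ be the left end of the lot of $\pi_i$ containing $u$. It is a piece boundary at all levels $\ell\ge i$, so $v\ge a$. Then $d(v)\ge d(a)\ge\pi_i(u)$. In both cases,

$$\tau_i\ge\min(\pi_i,\beta_i)-F_i(q). \tag{12}$$

In particular, $d-\tau_i\le(d-\pi_i)+(d-\beta_i)+F_i(q)$. Together with (11), this bounds the cost by $3Z^*+3N\Phi(q)$. Proposition 2 gives the stated ratio.

Finally, $\pi_1,\beta_1\ge1$, so (12) gives $\tau_1\ge1-W$. If some schedule is inactive in the first $W$ periods, then $\beta_1\ge W+1$ and $\pi_1\ge d(0)\ge W+1$. In that case (12) gives $\tau_1\ge1$. ■

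### 5.3. An example on which equal lots fail

Fix $n\ge3$ and put $P=6^n$. All holding costs are 1, so the holding cost per unit is the mean of $d-\tau_1$. There are two kinds of level.

- A *gate* of slope $\kappa$ has capacity $1/\kappa$ and no set-up cost. The customer is treated as a gate of slope 1 with schedule $d$.
- A *batcher* has capacity $2nP$ and a nominal size $Q$, which serves only to define the instance.

Start with level 1, a batcher of nominal size $P$ without set-up cost, followed by the customer. A gate $S$ and a batcher $\Lambda$ that are adjacent at some stage of the construction form a *link*. Its *weight* is $w=\kappa Q$.

In one round, replace every current link by

$$S,\ \Lambda',\ S',\ \Lambda$$

in this order, whichever of $S$ and $\Lambda$ is upstream. The new gate $S'$ has slope $\kappa/2$. The new batcher $\Lambda'$ has nominal size $Q/3$ and set-up cost $K=\frac\kappa2(Q/3)^2$.

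| New link | Slope | Nominal size | Weight |
|---|---|---|---|
| $S,\Lambda'$ | $\kappa$ | $Q/3$ | $w/3$ |
| $S',\Lambda'$ | $\kappa/2$ | $Q/3$ | $w/6$ |
| $S',\Lambda$ | $\kappa/2$ | $Q$ | $w/2$ |

*Table 1. The refinement of a link.*

Each round preserves the total weight $P$. After $n$ rounds there are $L=3^n$ levels besides the customer. Over all rounds, $(3^n-1)/2$ links have been refined, and their weights sum to $nP$.

**Proposition 5.** For this constant-demand instance, $\mathrm{OPT}\le3n^{3/4}P$. A schedule in which any two lots of the same batcher differ in length by a factor of at most $\rho$ costs at least $nP/(3\sqrt\rho)-3^n$. In particular, every equal-lot schedule costs at least $nP/4\ge(n^{1/4}/12)\,\mathrm{OPT}$.

**Proof.** *The lower bound.* For a link, let $\delta=\inf_u|\tau_S(u)-\tau_\Lambda(u)|$. Consider a refined link whose children have values $\delta_1,\delta_2,\delta_3$, in the order of Table 1. Let the lots of $\Lambda'$ have lengths in $[z,\rho z]$.

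The gates $S$ and $S'$ lie on opposite sides of $\Lambda'$, and both have capacity at most $2/\kappa$. Take $u$ in a lot $[a,a')$ of $\Lambda'$. We apply (2) twice.

- At the downstream gate, compare $u$ with $a$. The time that $u$ spends between $\Lambda'$ and this gate exceeds the $\delta$ of that child by at least $\kappa(u-a)/2-1$.
- At the upstream gate, compare $u$ with units approaching $a'$. The corresponding excess is at least $\kappa(a'-u)/2-1$.

Since $a'-a\ge z$, adding the two estimates gives

$$\delta\ge\delta_1+\delta_2+\delta_3+\kappa z/2-2.$$

The holding cost per unit is at least the $\delta$ of the initial link. The set-up cost per unit of $\Lambda'$ is at least $K/(\rho z)$. Summing over the refined links, the cost is at least

$$\sum\Big(\frac K{\rho z}+\frac{\kappa z}2-2\Big)\ge\sum\Big(\frac{w}{3\sqrt\rho}-2\Big)\ge\frac{nP}{3\sqrt\rho}-3^n.$$

For $\rho=1$ and $n\ge3$, this is at least $nP/4$.

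*A schedule with variable lots.* Put $\theta=n^{1/4}$ and $\eta=n^{-1/2}$. We first give each level a real-valued time function $f$ and round at the end. Each function will satisfy $f(u+\theta P)=f(u)+\theta P$, and averages are taken over one such cycle.

The customer has $f(u)=u$. For level 1, divide $[0,\infty)$ into intervals of length $\theta P$. On each of them, let $f$ be the midpoint of the interval minus $\theta P/\eta$.

Every batcher will have a partition into half-open intervals called *batches*. For a link of weight $w$, write the downstream function minus the upstream function as $(\theta w/\eta)\,G(u)$. For a batch $I$ of its batcher, let $M(I)$ be the value of $G$ at the midpoint of $I$. We maintain two properties for every link:

(i) The functions $f_\Lambda(u)$ and $f_S(u)-\kappa u$ are non-decreasing, and both are constant on each batch of $\Lambda$.

(ii) Every batch satisfies $|I|\le\theta QM(I)$.

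They hold initially, with $M=1$. They imply that $G$ is affine on each batch, with slope $\pm\eta/(\theta Q)$. Hence

$$|G(u)-M(I)|\le\eta M(I)/2\qquad(u\in I). \tag{13}$$

In particular $G>0$, so the two functions of a link are in the correct order.

To refine a link, put $f_{S'}=(f_S+f_\Lambda)/2$. Cut each batch $I$ of $\Lambda$ into

$$\big\lceil6|I|/(\theta QM(I))\big\rceil$$

equal parts, which become the batches of $\Lambda'$. On a part with midpoint $m$, put $f_{\Lambda'}=(2f_S(m)+f_\Lambda(m))/3$.

Property (i) is inherited by all three children. The link $(S',\Lambda)$ has half the gap and half the weight, so its $G$ and $M$ are unchanged. For the other two children, the gaps at $m$ are $1/3$ and $1/6$ of the old gap, in proportion to their weights. Their new value of $M$ is thus $G(m)$, which is at least $M(I)/2$ by (13). Each part has length at most $\theta QM(I)/6\le\theta(Q/3)G(m)$, which proves (ii).

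We now count batches. For a link, let $\mu$ be the average over units of $1/M$. For the parts of $I$, write $G(m)=M(I)(1+\xi)$. The values $\xi$ have mean zero, and $|\xi|\le\eta/2\le1/2$. Since $1/(1+\xi)\le1-\xi+2\xi^2$ in this range, one round multiplies $\mu$ by at most $1+\eta^2/2$. Therefore every link has

$$\mu\le\big(1+\tfrac1{2n}\big)^n<2.$$

Let $\nu$ and $\nu'$ be the numbers of batches per unit of $\Lambda$ and $\Lambda'$. Then $\nu'\le\nu+6\mu/(\theta Q)$. By induction, a batcher of nominal size $Q$ has $\nu\le6/(\theta Q)$, since this bound gives $\nu'\le18/(\theta Q)=6/(\theta Q/3)$. Consequently $K\nu'\le w/\theta$, and the total set-up cost per unit is at most $nP/\theta=n^{3/4}P$.

Finally, put $\tau=\lfloor f\rfloor+1$ at every level. This reproduces $d$ at the customer, preserves the order of the levels, and gives each batcher no more lots than batches. A gate respects its capacity because $f(u+1/\kappa)\ge f(u)+1$. All functions satisfy

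$$u-\theta P/\eta-\theta P/2\le f(u)\le u,$$

so no lot is longer than $\theta P/\eta+\theta P/2+1\le2nP$. The schedule is therefore feasible.

Its holding cost per unit is at most $\theta P/\eta+1=n^{3/4}P+1$. Its total cost is at most $2n^{3/4}P+1\le3n^{3/4}P$. ■

Zero set-up costs are not essential to the example. Replacing each by $1/L$ adds at most 1 to the cost of the constructed schedule, and the stated bounds remain valid.

## 6. Conclusions and future research

Propositions 3 and 5 show that, for constant demand with a free start, the worst-case ratio of equal lots to the optimum is $\Theta((\log L)^{1/4})$. The example has $(3^n+1)/2$ peaks, so the dependence on the number of peaks is also of the right order.

Slightly unequal lots do not remove the loss. By Proposition 5, a schedule within a fixed factor of optimal on the example must, at some batcher, use lots that differ by a factor $\Omega(\sqrt{\log L})$, although all the data are stationary.

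For arbitrary demand, Proposition 4 guarantees feasibility only when there are $W$ spare initial periods. The number $W$ can be large, and we have not proved a guarantee for instances without that room. It is also open whether a polynomial-time algorithm that is free to vary its lots can achieve a constant ratio for all $L$. Other questions concern set-up costs that decrease over time, which the transfer condition of [13] permits, and the best constants, which we have not tried to optimize.
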